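# Legendre pairs and strictly convex biduals of separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Vanderwerff proved that only reflexive spaces carry a continuous cofinite convex function that is Fréchet differentiable together with its conjugate. We settle the corresponding Gâteaux problem for separable spaces. A separable Banach space $X$ carries a Legendre function with Legendre conjugate if and only if countably many subsets of $B_X$ have weak\* closures that distinguish the points of $B_{X^{**}}$. The main step is to show that a separable space whose dual norm is Gâteaux differentiable can be renormed to have a strictly convex bidual. We also determine which separable spaces can be renormed to have a smooth bidual. Two examples mark the limits of these results. There is a separable $X$ such that $X^*$ has an equivalent Gâteaux differentiable norm but no dual one, and the renorming theorem fails in density $\aleph_1$.

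**Key words:** Legendre function, Fenchel conjugate, Gâteaux differentiability, dual norm, strictly convex bidual, renorming.

**Mathematics Subject Classification:** Primary 46B03, 52A41; Secondary 46B10, 46B26, 46G05.

## 1 Introduction and preliminary results

All Banach spaces are real, and $B_X$ is the closed unit ball of $X$. Elements $F,G,H$ of $X^{**}$ are regarded as functions on $X^*$, and a bar over a subset of $X$ denotes its weak\* closure in $X^{**}$. A norm is *smooth* if it is Gâteaux differentiable away from $0$. The conjugates $f^*,f^{**},\dots$ of a function $f$ on $X$ are defined on $X^*,X^{**},\dots$ respectively. Our references for convex analysis, barycentres and renorming are [18], [12] and [4]. Parts (a)–(c) of the following definition are due to Bauschke, Borwein and Combettes [1].

**Definition 1.1.** Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex.

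(a) $f$ is *essentially smooth* if $\partial f$ is single-valued and locally bounded on its domain.

(b) $f$ is *essentially strictly convex* if it is strictly convex on convex subsets of $\operatorname{dom}\partial f$ and $(\partial f)^{-1}$ is locally bounded on its domain.

(c) $f$ is *Legendre* if it has both properties.

(d) $(f,f^*)$ is a *Legendre pair* on $X$ if both $f$ and $f^*$ are Legendre.

If $f$ is essentially smooth, then $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f\neq\emptyset$ and $f$ is Gâteaux differentiable on this set [1, Theorem 5.6]. The function $\frac12\|\cdot\|^2$ is Legendre exactly when the norm is smooth and strictly convex, so every separable space carries a Legendre function. We shall often use the fact that a norm is smooth if its dual is strictly convex, and strictly convex if its dual is smooth.

On a reflexive space every Legendre function belongs to a Legendre pair [1]. Borwein and Vanderwerff showed that a space is reflexive if and only if it carries a continuous cofinite convex $f$ with $f$ and $f^*$ Fréchet differentiable [2, Theorem 2.2]. The Gâteaux case is different. There are Legendre pairs on $c_0$, while on $\ell_1$ there are none, because $\ell_\infty$ has no equivalent smooth norm [1, 2]. Which spaces, then, carry a Legendre pair?

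The closest earlier results concern particular spaces. Hájek [7] renormed the James tree space so that its bidual is strictly convex, and M. A. Smith [14] renormed the James space so that its bidual is smooth. In general, smoothness of a norm does not yield strict convexity one level up, either isometrically (Klee [8]) or after renorming (Talagrand [16]). Topological criteria for strictly convex dual norms were found by R. J. Smith [15] and by Orihuela, Smith and Troyanski [11]. Applied to $X^{**}$, these produce norms that come from $X^*$ but need not come from $X$.

We answer the question for separable $X$. Theorem 2.3 shows that the following are then equivalent: a Legendre pair exists; some equivalent norm has a smooth dual; some equivalent norm has a strictly convex bidual; and the inclusion $B_X\subset B_{X^{**}}$ satisfies a purely topological separation condition. Theorem 2.4 treats higher conjugates on separable spaces. Section 3 shows that it is not enough for $X$ and $X^*$ each to carry a Legendre function, and that separability cannot be dropped.

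We need three classical theorems.

**Theorem 1.2** (Simons [13])**.** *Let $Y$ be a Banach space, and let $E\subset B_{Y^*}$ contain, for each $y\in Y$, a functional $\phi$ with $\phi(y)=\|y\|$. A bounded sequence in $Y$ that tends to $0$ at each point of $E$ is weakly null.*

**Theorem 1.3** (Odell and Rosenthal [10])**.** *If $X$ is separable and $X^{**}$ has cardinality at most $2^{\aleph_0}$, then every element of $X^{**}$ is the weak\* limit of a sequence in $X$.*

Each point $y$ of the weak\* closed convex hull of a weak\* compact set $K\subset X^*$ is the barycentre of a Radon probability measure $\mu$ on $K$. If $F$ is the weak\* limit of a sequence in $X$, dominated convergence gives

$$F(y)=\int_K F\,d\mu. \tag{1.1}$$

**Theorem 1.4** (Davis, Figiel, Johnson and Pełczyński [3, Lemma 1])**.** *Let $W$ be a bounded symmetric convex subset of a Banach space $Z$, and let $\|\cdot\|_n$ be the gauge of $2^nW+2^{-n}B_Z$. Then*
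$$X=\Big\{x\in Z:\ \|x\|:=\Big(\sum_{n\ge1}\|x\|_n^2\Big)^{1/2}<\infty\Big\}$$
*is a Banach space, $W\subset B_X$, the inclusion $J:X\to Z$ is bounded, and $J^{**}$ is injective.*

This space embeds in an $\ell_2$-sum of countably many renormings of $Z$, so its density is at most that of $Z$. Since $B_X\subset 2^nW+2^{-n}B_Z$ for all $n$, the range of $J^{**}$ lies in the norm closed linear span of $\overline W$ in $Z^{**}$.

Next let $f$ be convex on $X$ and bounded on bounded sets. Biconjugates are weak\* lower semicontinuous hulls, and Fenchel duality gives $(f+g)^{**}=f^{**}+g^{**}$ for every proper lower semicontinuous convex $g$. Taking for $g$ the indicator function $\iota_{rB_X}$, we obtain

$$f^{**}(F)=\liminf_{x\to_{w^*}F,\ x\in rB_X}f(x)\qquad(r>0,\ \|F\|\le r). \tag{1.2}$$

For such functions, therefore, biconjugation commutes with finite sums, with uniform limits on bounded sets, and with composition by continuous increasing convex functions.

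For a nonempty bounded set $K\subset X^*$ we write
$$\sigma_K(F):=\sup_{y\in K}F(y)\qquad(F\in X^{**}).$$
If $K$ is weak\* compact and convex, then $\sigma_K$ is the biconjugate of its restriction to $X$.

The next two lemmas adapt standard constructions; compare [11, Proposition 2.1] for the first and Fabian, Zajíček and Zizler [5] for the second.

**Lemma 1.5.** *Suppose $g_1,g_2,\dots$ are Lipschitz convex functions on $X$ whose biconjugates separate the points of $X^{**}$. Then $X$ has an equivalent norm with strictly convex bidual. If $X$ is a dual space and the $g_n$ are weak\* lower semicontinuous, this norm can be taken to be a dual norm.*

*Proof.* We may assume that each $g_n$ is $1$-Lipschitz and vanishes at $0$. Put
$$g(x):=\|x\|+\sum_{n\ge1}2^{-n}\big(e^{g_n(x)}+e^{g_n(-x)}\big). \tag{1.3}$$
Then $g^{**}$ is given by the same formula with $g_n^{**}$ in place of $g_n$. It is norm continuous, and it is strictly convex because $\exp$ is increasing and strictly convex.

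The set $C=\{g\le3\}$ is the unit ball of an equivalent norm, and it is weak\* closed under the additional hypothesis. By (1.2),
$$\{g^{**}<3\}\subset\overline C\subset\{g^{**}\le3\}.$$
Hence the midpoint of two distinct points of $\overline C$ lies in the norm interior of $\overline C$. $\square$

The equivalent norms on $X$, with the topology of uniform convergence on $B_X$, form a Baire space $\mathcal N(X)$.

**Lemma 1.6.** *Let $k\ge0$. If some norm in $\mathcal N(X)$ has strictly convex $k$-th dual, then the norms with this property are residual in $\mathcal N(X)$.*

*Proof.* Let $r$ be such a norm, and suppose first that $k$ is even. Let $O_j$ be the open set of norms $p$ for which there are $q\in\mathcal N(X)$ and $0<\theta<j^{-2}$ with
$$(1-\theta)(q^2+r^2/j)\le p^2\le(1+\theta)(q^2+r^2/j).$$
Each set $\bigcup_{j\ge m}O_j$ is dense, so residually many $p$ lie in infinitely many $O_j$. Fix such a $p$.

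The displayed inequalities pass to the $k$-th duals. For fixed $u,v$ in the $k$-th dual, write $\Delta_p=2p(u)^2+2p(v)^2-p(u+v)^2\ge0$. If $\Delta_p=0$, then $\Delta_r/j=O(j^{-2})$ along infinitely many $j$. Thus $\Delta_r=0$, and so $u=v$.

For odd $k$, apply the same argument to the dual norms on $X^*$, which form a space homeomorphic to $\mathcal N(X)$ under duality. $\square$

Smoothness will be exploited through the following consequence of Simons' theorem.

**Lemma 1.7.** *Let $Z$ have a smooth norm, let $(b_m)$ be a bounded sequence in $Z$, and let $b\in Z$. Suppose that*
$$\limsup_m\|y+tb_m\|\le\|y+tb\| \tag{1.4}$$
*for every rational $t$ and every rational linear combination $y$ of the $b_j$. Then $b_{m+1}-b_m\to0$ weakly.*

*Proof.* By continuity, (1.4) holds for all real $t$ and all $y$ in the closed linear span $Y$ of the $b_j$. For $y\in Y\setminus\{0\}$ let $\phi_y$ be the derivative of the norm at $y$. Since $\|y\|+t\phi_y(b_m)\le\|y+tb_m\|$, we have
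$$\limsup_m t\phi_y(b_m)\le\|y+tb\|-\|y\|=t\phi_y(b)+o(t).$$
Letting $t\to0$ from both sides shows that $\phi_y(b_m)\to\phi_y(b)$. Apply Theorem 1.2 to the restrictions of the $\phi_y$ to $Y$. $\square$

## 2 Legendre pairs on separable Banach spaces

We first extract from a smooth dual norm countably many convex functions that determine every element of the bidual, whether or not it attains its norm. The use of rapidly decreasing weights is borrowed from proofs of James' theorem and Simons' inequality.

**Theorem 2.1** (Determination by suprema)**.** *Suppose $X$ is separable and its dual norm is smooth. Then there is a countable family $\mathcal K$ of weak\* compact convex subsets of $X^*$ such that the functions $\sigma_K$, $K\in\mathcal K$, separate the points of $X^{**}$.*

*Proof.* Each nonzero element of $X^*$ has just one norming functional. By the Bishop–Phelps theorem, $X^{**}$ therefore has cardinality at most $2^{\aleph_0}$. By Theorem 1.3, each element of $X^{**}$ is of the first Baire class on weak\* compact subsets of $X^*$.

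Fix a countable dense set $D\subset B_X$. For $a\in(X^*)^m$ and $q\in\mathbb Q^m$, write $q\cdot a=\sum_jq_ja_j$. Let $\mathcal U_m$ consist of the nonempty subsets of $(B_{X^*})^m$ defined by finitely many conditions of the forms
$$\|q\cdot a\|\le r,\qquad \langle q\cdot a,x\rangle\ge r\qquad(q\in\mathbb Q^m,\ r\in\mathbb Q,\ x\in D).$$
These sets are convex and weak\* compact. Put
$$\mathcal K:=\{q\cdot U:\ m\ge1,\ q\in\mathbb Q^m,\ U\in\mathcal U_m\}.$$
Suppose, for a contradiction, that $F\ne G$ and $\sigma_K(F)=\sigma_K(G)$ for all $K\in\mathcal K$. We may assume $\|F\|,\|G\|\le1$. Let $H=\frac12(F+G)$.

*Step 1: the midpoint has the same suprema.* We claim that
$$\sigma_K(H)=\sigma_K(F)=\sigma_K(G)\qquad(K\in\mathcal K). \tag{2.1}$$
Convexity gives $\sigma_K(H)\le\sigma_K(F)$. Let $\rho<\sigma_K(F)$. Every point of $K$ has a base of relative weak\* neighbourhoods belonging to $\mathcal K$. Such a neighbourhood meets $\{F>\rho\}$ if and only if it meets $\{G>\rho\}$. So $K\cap\{F>\rho\}$ and $K\cap\{G>\rho\}$ have the same nonempty weak\* closure $L$.

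The restrictions of $F$ and $G$ to $L$ have a common point of continuity, at which both are at least $\rho$. Thus $\sigma_K(H)\ge\rho$, which proves (2.1).

*Step 2: an inductive construction.* Choose $b\in B_{X^*}$ with $F(b)<G(b)$, and write
$$H(b)=\kappa,\qquad F(b)=\kappa-4\gamma,\qquad G(b)=\kappa+4\gamma,$$
where $0<\gamma\le\frac14$. Call $a\in(B_{X^*})^m$ *alternating* if $(-1)^j(H(a_j)-\kappa)>\gamma$ for all $j\le m$. Let $Q_0\subset Q_1\subset\cdots$ be finite sets containing $0$, with union $\mathbb Q$.

We construct $U_m\in\mathcal U_m$, $p_m\in\mathbb Q^m$, $\eta_m>0$ and $x_m\in D$ with the following properties, where $\mu_m:=\sup_{a\in U_m}H(p_m\cdot a)$.

(i) Every $a\in U_m$ with $H(p_m\cdot a)>\mu_m-\eta_m$ is alternating.

(ii) If $(a',b')\in U_{m+1}$, then $a'\in U_m$ and $(-1)^j(\langle a'_j,x_m\rangle-\kappa)>\gamma$ for $j\le m$.

(iii) If $(a',b')\in U_{m+1}$ and $(q,t)\in(Q_m)^m\times Q_m$, then
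$$\|q\cdot a'+tb'\|\le\|q\cdot a'+tb\|+2^{-m}.$$

To start, let $U_0$ consist of the empty tuple, so that $\mu_0=0$, and let $\eta_0=1$. Suppose $U_m,p_m,\eta_m$ satisfy (i). Choose a rational $\lambda$ with $0<2\lambda\le\eta_m$, and then $a\in U_m$ with
$$H(p_m\cdot a)>\mu_m-\lambda\gamma. \tag{2.2}$$
By (i), $a$ is alternating. Goldstine's theorem provides $x_m\in D$ and rationals $r_j$ with
$$(-1)^j\langle a_j,x_m\rangle\ge r_j>(-1)^j\kappa+\gamma\qquad(j\le m).$$
For each $(q,t)\in(Q_m)^m\times Q_m$, choose $x\in D$ almost norming $q\cdot a+tb$, and rationals $r,r'$, so that
$$\|q\cdot a+tb\|\le r,\qquad\langle q\cdot a,x\rangle\ge r',\qquad r<r'+t\langle b,x\rangle+2^{-m}.$$
Let $U_{m+1}$ be the set of $(a',b')\in U_m\times B_{X^*}$ satisfying all of the corresponding conditions
$$(-1)^j\langle a'_j,x_m\rangle\ge r_j,\qquad\|q\cdot a'+tb'\|\le r,\qquad\langle q\cdot a',x\rangle\ge r'.$$
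This set contains $(a,b)$, belongs to $\mathcal U_{m+1}$, and satisfies (ii). It satisfies (iii) because
$$\|q\cdot a'+tb'\|\le r<\langle q\cdot a'+tb,x\rangle+2^{-m}.$$

Put $\varepsilon=(-1)^{m+1}$, $p_{m+1}=(p_m,\varepsilon\lambda)$ and $\eta_{m+1}=\lambda\gamma$. Let $\Phi=G$ if $\varepsilon=1$, and $\Phi=F$ otherwise, so that $\varepsilon\Phi(b)=\varepsilon\kappa+4\gamma$. By (2.1), both $F(p_m\cdot a)$ and $G(p_m\cdot a)$ are at most $\mu_m$. Hence (2.2) gives $\Phi(p_m\cdot a)>\mu_m-2\lambda\gamma$. Applying (2.1) to $p_{m+1}\cdot U_{m+1}$, we obtain
$$\mu_{m+1}\ge\Phi(p_m\cdot a)+\varepsilon\lambda\Phi(b)>\mu_m+\varepsilon\lambda\kappa+2\lambda\gamma.$$
Consequently, if $(a',b')\in U_{m+1}$ and $H(p_{m+1}\cdot(a',b'))>\mu_{m+1}-\eta_{m+1}$, then
$$\big(H(p_m\cdot a')-\mu_m\big)+\varepsilon\lambda\big(H(b')-\kappa\big)>\lambda\gamma.$$
The first summand is at most $0$, so $\varepsilon(H(b')-\kappa)>\gamma$. The second is at most $2\lambda\le\eta_m$, so $a'$ is alternating by (i). Thus $(a',b')$ is alternating, and the induction is complete.

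*Step 3: passage to the limit.* By (ii) and weak\* compactness, there is a sequence $(b_j)$ in $B_{X^*}$ with $(b_1,\dots,b_m)\in U_m$ for every $m$. By (iii) it satisfies (1.4), so $b_{j+1}-b_j\to0$ weakly.

Let $\Theta\in X^{**}$ be a weak\* cluster point of $(x_m)$. By (ii), $(-1)^j(\Theta(b_j)-\kappa)\ge\gamma$ for all $j$. Hence $|\Theta(b_{j+1}-b_j)|\ge2\gamma$ for all $j$, a contradiction. $\square$

The same conclusion follows from a hypothesis that mentions neither norms nor convexity. A family of sets *distinguishes the points* of a set $S$ if, given two distinct points of $S$, some member of the family contains exactly one of them.

**Theorem 2.2** (Topological separation)**.** *Suppose $X$ is separable and $A_1,A_2,\dots$ are subsets of $B_X$ whose weak\* closures distinguish the points of $B_{X^{**}}$. Then the conclusion of Theorem 2.1 holds.*

*Proof.* The hypothesis implies that $X^{**}$ has cardinality at most $2^{\aleph_0}$. By Theorem 1.3 and (1.1), $\sigma_K$ is unchanged when a weak\* compact set $K$ is replaced by its weak\* closed convex hull. So it is enough to find weak\* compact sets, convex or not.

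Let $\mathcal K$ be the smallest family with the following property. Whenever $n\ge1$, $k\ge0$, $K_1,\dots,K_k\in\mathcal K$ and $\beta,r_1,\dots,r_k\in\mathbb Q$, consider the set of $b\in B_{X^*}$ for which there are $a_i\in K_i$ such that

$$\text{each }x\in A_n\text{ satisfies }\langle b,x\rangle\le\beta\ \text{ or }\ \langle a_i,x\rangle\ge r_i\text{ for some }i\le k. \tag{2.3}$$

This set is to belong to $\mathcal K$ if it is nonempty. The family $\mathcal K$ is countable. Its members are weak\* compact, being projections of compact sets.

For $F\in B_{X^{**}}$ define the weak\* compact convex set
$$\Omega(F):=\{G\in B_{X^{**}}:\ \sigma_K(G)\le\sigma_K(F)\text{ for all }K\in\mathcal K\}.$$

*Claim.* If $F\in\overline{A_n}$, then every extreme point of $\Omega(F)$ lies in $\overline{A_n}$.

Let $b\in B_{X^*}$ and $\beta\in\mathbb Q$ be such that $G(b)<\beta$ for all $G\in\Omega(F)\cap\overline{A_n}$. The compact set $\{G\in\overline{A_n}:G(b)\ge\beta\}$ misses $\Omega(F)$. It is therefore covered by finitely many open sets $\{G:G(a_i)>r_i\}$, where $a_i\in K_i\in\mathcal K$ and $r_i>\sigma_{K_i}(F)$ is rational. Let $K$ be the set defined by (2.3) from $n$, $\beta$ and these $K_i,r_i$. Then $b\in K$, so $K\in\mathcal K$.

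Take any $b'\in K$, with witnesses $a_i'\in K_i$. The alternative in (2.3) is a weak\* closed condition on $x$, so it also holds for $F$. Since $F(a_i')\le\sigma_{K_i}(F)<r_i$ for every $i$, we get $F(b')\le\beta$. Thus $\sigma_K(F)\le\beta$, and so $G(b)\le\beta$ for all $G\in\Omega(F)$.

By the Hahn–Banach theorem, $\Omega(F)$ is the weak\* closed convex hull of $\Omega(F)\cap\overline{A_n}$. Milman's theorem now gives the claim.

Fix $F\in B_{X^{**}}$. Let $E$ be the weak\* closure of the set of extreme points of $\Omega(F)$, and let
$$T:=\{G\in B_{X^{**}}:\ \sigma_K(G)=\sigma_K(F)\text{ for all }K\in\mathcal K\}.$$
For $G\in T$ we have $\Omega(G)=\Omega(F)$. By the claim, any $\overline{A_n}$ that meets $T$ contains $E$. No $\overline{A_n}$ can then distinguish two points of $T\cap E$, so $T\cap E$ has at most one point.

Each $G\in T$ is the barycentre of a Radon probability measure $\mu$ on $E$. For $K\in\mathcal K$ the function $\sigma_K$ is a supremum of weak\* continuous linear functionals, so
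$$\sigma_K(F)=\sigma_K(G)\le\int_E\sigma_K\,d\mu.$$
As $\sigma_K\le\sigma_K(F)$ on $E$, equality holds $\mu$-almost everywhere. Because $\mathcal K$ is countable, $\mu(T\cap E)=1$. Hence $G$ is the unique point of $T\cap E$, and $T=\{F\}$. By homogeneity, the $\sigma_K$ separate the points of $X^{**}$. $\square$

We now have the main result.

**Theorem 2.3** (Characterization of Legendre pairs)**.** *For a separable Banach space $X$ the following are equivalent.*

*(a) There is a Legendre pair on $X$.*

*(b) $X$ has an equivalent norm whose dual norm is smooth.*

*(c) $X$ has an equivalent norm whose bidual norm is strictly convex.*

*(d) For a residual set of norms in $\mathcal N(X)$, the function $\frac12\|\cdot\|^2$ and its conjugate form a Legendre pair.*

*(e) There are weak\* compact convex sets $K_1,K_2,\ldots\subset X^*$ such that the functions $\sigma_{K_n}$ separate the points of $X^{**}$.*

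*(f) There are countably many subsets of $B_X$ whose weak\* closures distinguish the points of $B_{X^{**}}$.*

*Proof.* (a) $\Rightarrow$ (b): Let $(f,f^*)$ be a Legendre pair. After a translation, $f$ is bounded on $rB_X$ for some $r>0$. The function $h=(f+\iota_{rB_X})^*$ is convex, Lipschitz and weak\* lower semicontinuous, and $h-r\|\cdot\|$ is bounded.

By Fenchel duality,
$$h(y)=\min_{z\in X^*}\{f^*(z)+r\|y-z\|\}.$$
If $z$ attains the minimum, then $\partial h(y)\subset\partial f^*(z)$. So $h$ is Gâteaux differentiable everywhere.

Put $k(y)=h(y)+h(-y)$. The set $\{k\le k(0)+1\}$ is the unit ball of an equivalent dual norm. Its normal cone at a boundary point $y$ is the ray spanned by $\nabla k(y)$, so this norm is smooth.

(b) $\Rightarrow$ (e) is Theorem 2.1, and (e) $\Rightarrow$ (c) follows from Lemma 1.5.

(c) $\Rightarrow$ (d): Since $X$ is separable, $X^*$ has an equivalent strictly convex dual norm. By Lemma 1.6, residually many norms have strictly convex dual and bidual. Such a norm and its dual are both smooth and strictly convex.

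(d) $\Rightarrow$ (a) holds because $\mathcal N(X)$ is a Baire space.

(e) $\Rightarrow$ (f): Use the sets $\{x\in B_X:\sigma_{K_n}(x)<r\}$ with $r\in\mathbb Q$. If $F,G\in B_{X^{**}}$ and $\sigma_{K_n}(F)<r<\sigma_{K_n}(G)$, then by (1.2) the closure of this set contains $F$ but not $G$.

(f) $\Rightarrow$ (e) is Theorem 2.2. $\square$

**Remark 1** By (f), the existence of a Legendre pair on a separable space depends only on the topological pair $(B_{X^{**}},B_X)$. Condition (e) is often the easiest to check. If $X^*$ is separable, singletons will do.

For the James tree space, an element of the bidual is determined by its values on the node and branch functionals. On the Cantor set of branches it is the sum of a continuous function and a square summable one [9]. Its value at a branch can thus be read off from its suprema and infima over basic clopen sets, together with its values on a countable dense set of branches. This gives (e), and recovers Hájek's theorem [7]. $\square$

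The characterization also governs the higher conjugates. The necessity arguments in the next proof are the classical ones for norms; see [6].

**Theorem 2.4** (Higher conjugates)**.** *For a separable Banach space $X$ the following are equivalent.*

*(a) There is a function $f$ on $X$ such that $f$, $f^*$ and $f^{**}$ are Legendre.*

*(b) $X$ has an equivalent norm whose bidual norm is smooth.*

*(c) $X$ has an equivalent norm whose third dual norm is strictly convex.*

*(d) $X^*$ is separable and satisfies the conditions of Theorem 2.3.*

*In particular, these hold whenever $X^{**}$ is separable. There is a function on $X$ that is Legendre together with its first three conjugates if and only if $X$ is reflexive.*

*Proof.* We use two facts about a proper lower semicontinuous convex function $g$. First, the range of $\partial g$ is norm dense in $\operatorname{dom}g^*$, by the Brøndsted–Rockafellar theorem. Second, if $g$ and $g^{**}$ are essentially smooth, then $\nabla g$ is norm-to-weak continuous, being a restriction of the norm-to-weak\* continuous map $\nabla g^{**}$.

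(a) or (b) $\Rightarrow$ (d): In case (b), take $f=\frac12\|\cdot\|^2$. In either case the range of $\nabla f$ is weakly separable, and hence norm separable. It is dense in $\operatorname{dom}f^*$, which has nonempty interior. So $X^*$ is separable, and it satisfies (a) or (b) of Theorem 2.3.

(d) $\Rightarrow$ (c): Take weak\* compact convex sets $K_n\subset X^{**}$ whose support functions separate the points of $X^{***}$. We may assume $0\in K_n$: pick $k_n\in K_n$ and replace $K_n$ by the three sets $K_n-k_n$, $[0,k_n]$ and $[0,-k_n]$.

Bounded subsets of $X^{**}$ are weak\* metrizable. By Goldstine's theorem there is thus a bounded sequence $(x_{n,j})_j$ in $X$ whose set of weak\* cluster points is $K_n$. Let $L_n$ be the weak\* closed convex hull of the compact set $K_n\cup\{x_{n,j}:j\ge1\}$. Each point of $L_n$ is a barycentre, so it is a norm convergent convex combination $\lambda_0k+\sum_j\lambda_jx_{n,j}$ with $k\in K_n$. Therefore

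$$\sigma_{L_n}(\Phi)=\sigma_{K_n}(\Phi)\quad\text{whenever }\Phi\in X^{***}\text{ vanishes on }X. \tag{2.4}$$

The function $h_n(z)=\sup_j\langle z,x_{n,j}\rangle$ is weak\* lower semicontinuous on $X^*$, and $h_n^{**}=\sigma_{L_n}$.

Let $(z_i)$ be dense in $X^*$ and $(x_i)$ dense in $X$. Consider the functions $h_n(\cdot-z_i)$ and $\langle\cdot,x_i\rangle$ on $X^*$, and suppose all their biconjugates agree at $\Phi,\Psi\in X^{***}$. Then $\Phi$ and $\Psi$ have the same restriction $z$ to $X$. Approximating $z$ by the $z_i$ and using (2.4) gives $\sigma_{K_n}(\Phi-z)=\sigma_{K_n}(\Psi-z)$ for all $n$. So $\Phi=\Psi$. Lemma 1.5 now provides a dual norm on $X^*$ with strictly convex bidual, which is (c).

(c) $\Rightarrow$ (b) is immediate.

(c) $\Rightarrow$ (a): We now know that (c) makes $X^*$ separable, so $X$ satisfies Theorem 2.3(e). By that theorem and Lemma 1.6, some equivalent norm has strictly convex second and third duals. This norm and its first two duals are smooth and strictly convex.

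Finally, suppose $f$ and its first three conjugates are Legendre. Then $\nabla f^*$ is norm-to-weak continuous, and it takes values in $X$ on the range of $\partial f$, which is dense in its domain. So it takes all its values in $X$. It follows that $\operatorname{dom}f^{**}\subset X$. This set has interior points in $X^{**}$, so $X$ is reflexive. For the converse, take $\frac12\|\cdot\|^2$ for any smooth strictly convex norm. $\square$

## 3 Two examples

Legendre pairs fail to exist on $\ell_1$ because its dual has no equivalent smooth norm. Our first example shows that this is not the only obstruction.

**Theorem 3.1** (Legendre functions without Legendre pairs)**.** *There is a separable Banach space $X$ such that $X^{**}$ has an equivalent strictly convex dual norm, but $X^*$ has no equivalent smooth dual norm. Both $X$ and $X^*$ have equivalent smooth strictly convex norms, and so carry Legendre functions, but there is no Legendre pair on $X$.*

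*Proof.* Index the closed dyadic subintervals $I_s$ of $[0,1]$ by finite $0$–$1$ sequences $s$, so that $I_s$ has length $2^{-|s|}$. Write $t\preceq s$ if $t$ is an initial segment of $s$. Let $q_s$ be the midpoint of $I_s$, and let $P$ be the set of points of $[0,1]$ that are not such midpoints. Define $u_s\in Z:=C[0,1]$ by
$$u_s(p):=\sum_{t\preceq s,\ |t|\text{ even}}\max\{0,\ 1-2^{|s|+2}|p-q_t|\}.$$
The tents in this sum do not overlap, so $0\le u_s\le1$. For $t\preceq s$, the value $u_s(q_t)$ is $1$ if $|t|$ is even and $0$ if $|t|$ is odd.

Let $W$ be the convex hull of the $\pm u_s$, and let $X$ and $J$ be given by Theorem 1.4. Then $X$ is separable. Put $e_p=J^*\delta_p$, and note that $p\mapsto e_p$ is weak\* continuous.

*There is no smooth dual norm.* Let $\|\cdot\|$ be any equivalent dual norm on $X^*$. Consider the functions $p\mapsto\|y+te_p\|$, where $t$ is rational and $y$ is a rational combination of the $e_{q_s}$. These countably many lower semicontinuous functions have a common point of continuity $p$.

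Choose $s_1\preceq s_2\preceq\cdots$ with $|s_m|=m$ and $p\in I_{s_m}$. Then $b_m=e_{q_{s_m}}$ and $b=e_p$ satisfy (1.4). However, a weak\* cluster point of $(u_{s_k})_k$ in $B_{X^{**}}$ takes the values $0$ and $1$ alternately on $(b_m)$. By Lemma 1.7, the norm is not smooth.

*The bidual.* For distinct $p,p'\in P$,

$$u_s(p)u_s(p')=0\quad\text{for all but finitely many }s. \tag{3.1}$$

Indeed, fix $n$ with $2^{-n}<|p-p'|$. When $|s|$ is large, neither point lies in a tent of $u_s$ centred at a $q_t$ with $|t|<n$. The remaining tents lie in one dyadic interval of length $2^{-n}$, which cannot contain both points.

If $\mu\in Z^*$ is nonatomic, integrating (3.1) against $|\mu|\otimes|\mu|$ shows, by dominated convergence, that $\mu(u_s)\to0$ as $|s|\to\infty$.

Let $M$ be the closed subspace of those $\Phi\in Z^{**}$ that vanish on nonatomic measures and satisfy $(\Phi(\delta_p))_{p\in P}\in c_0(P)$. Nonatomic measures norm $Z$, so $\|x\|\le\|x+\Phi\|$ for $x\in Z$ and $\Phi\in M$. Thus $Z+M$ is closed.

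We check that $\overline W\subset Z+M$. A point of $\overline W$ is the weak\* limit of a net $\sum_s\lambda^\alpha_su_s$ with $\sum_s|\lambda_s^\alpha|\le1$. Passing to a subnet, we may assume $\lambda^\alpha_s\to\lambda_s$ for each $s$. The point is then $x+\Phi$, where
$$x=\sum_s\lambda_su_s\in Z,\qquad\Phi=w^*\text{-}\lim_\alpha\sum_s(\lambda^\alpha_s-\lambda_s)u_s.$$
For every measure $\mu$ we have $|\Phi(\mu)|\le2\limsup_{|s|\to\infty}|\mu(u_s)|$. So $\Phi$ vanishes on nonatomic measures. Taking for $\mu$ a finite sum $\sum\pm\delta_p$ over distinct points of $P$, and using (3.1), gives $\sum_{p\in P}|\Phi(\delta_p)|\le2$. Hence $\Phi\in M$. By the comment after Theorem 1.4, $J^{**}(X^{**})\subset Z+M$.

*A strictly convex dual norm on $X^{**}$.* Consider the functions
$$F\mapsto F(e_q),\qquad F\mapsto\sup_{p\in P\cap I}F(e_p),\qquad F\mapsto\sup_{p\in P\cap I}\big(-F(e_p)\big),$$
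where $q\in[0,1]$ is rational and $I\subset[0,1]$ is a nondegenerate closed interval with rational endpoints. They are Lipschitz, convex and weak\* lower semicontinuous.

They also separate points. To see this, write $J^{**}F=x+\Phi$. If distinct rationals $r_k\in P$ tend to $p\in[0,1]$, then $F(e_{r_k})\to x(p)$. So the values of our functions determine $x$, and with it every $\Phi(\delta_{q_s})$. As $I$ shrinks to $p\in P$, the two suprema tend to $x(p)+\Phi(\delta_p)^+$ and $-x(p)+\Phi(\delta_p)^-$. Thus $\Phi$ is determined on all point masses, and hence on all measures. Since $J^{**}$ is injective, $F$ is determined.

Formula (1.3), applied to these functions on $X^{**}$ after normalization, gives an even, strictly convex, weak\* lower semicontinuous function $g$. The set $\{g\le3\}$ is the ball of an equivalent strictly convex dual norm.

Its predual norm on $X^*$ is smooth. Adding $\sum_n2^{-n}\langle\cdot,x_n\rangle^2$ to its square, with $(x_n)$ dense in $B_X$, makes it strictly convex as well. The remaining assertions follow from the separability of $X$ and Theorem 2.3. $\square$

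**Remark 2** In this example countably many weak\* closed sets, namely sublevel sets of the functions just used, distinguish the points of $B_{X^{**}}$. So in Theorem 2.3(f) it is essential that the sets be closures of subsets of $B_X$. This is where that condition differs from those of [11, 15]. $\square$

Our second example shows that the phenomenon discovered by Talagrand [16] appears for dual norms as soon as separability is lost.

**Theorem 3.2** (Failure in density $\aleph_1$)**.** *There is a Banach space $X$ of density $\aleph_1$ whose norm and dual norm are both smooth and strictly convex, but such that $X^{**}$ has no equivalent strictly convex dual norm. Thus $X$ satisfies (a) and (b) of Theorem 2.3, but not (c).*

*Proof.* Let $\Gamma=\omega_1$, regarded as a discrete set, and let $\mathbb N=\{1,2,\dots\}$. For each $\beta\in\Gamma$ fix an injection $c(\cdot,\beta):\beta\to\mathbb N$, and extend $c$ symmetrically to pairs of distinct ordinals. Such functions, and the unboundedness property used in Step 3, are standard in the combinatorics of $\omega_1$; see [17].

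Let $\mathcal A$ be the family of sets $A\subset\Gamma$ such that
$$\big|\{\beta\in A\setminus\{\alpha\}:c(\alpha,\beta)\le n\}\big|\le n\qquad(\alpha\in A,\ n\in\mathbb N).$$
A set belongs to $\mathcal A$ if and only if all its finite subsets do, so $\mathcal A$ is compact in $\{0,1\}^\Gamma$. Moreover, for disjoint finite sets $a,a'\in\mathcal A$,

$$c>|a|+|a'|\text{ on }a\times a'\quad\Longrightarrow\quad a\cup a'\in\mathcal A. \tag{3.2}$$

Let $W\subset c_0(\Gamma)$ be the convex hull of $B_{\ell_2(\Gamma)}$ and of all finitely supported $x$ with $\|x\|_\infty\le1$ and $\operatorname{supp}x\in\mathcal A$. Let $X$ and $J$ be given by Theorem 1.4.

Coordinate projections map $W$ into itself, so they are contractions for each $\|\cdot\|_n$. By dominated convergence, the unit vectors $e_\alpha$ span a dense subspace of $X$. The density of $X$ is $\aleph_1$.

Through the injection $J^{**}$ we regard elements of $X^{**}$ as bounded functions on $\Gamma$. Injectivity also shows that the coordinate functionals $e_\alpha^*$ span a dense subspace of $X^*$. Every $\{-1,0,1\}$-valued function with support in $\mathcal A$ belongs to $X^{**}$, being a pointwise limit of elements of $W\subset B_X$.

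*Step 1: a property of the bidual.* Call a sequence $(\alpha_i)$ of distinct ordinals *end-homogeneous* if, for each $i$, the value $c(\alpha_i,\alpha_j)$ is the same for all $j>i$. We claim that

$$F(\alpha_i)\to0\quad\text{for every }F\in X^{**}\text{ and every end-homogeneous }(\alpha_i). \tag{3.3}$$

A set $A\in\mathcal A$ containing one $\alpha_i$ contains only finitely many later terms. So $1_A(\alpha_i)\to0$. By dominated convergence, the same holds for every function in the weak\* closed convex hull $C$ of $\{1_A:A\in\mathcal A\}$. Since $\overline W\subset B_{\ell_2(\Gamma)}+C-C$, it holds on the norm closed span of $\overline W$. This proves (3.3).

Every uncountable subset of $\Gamma$ contains an end-homogeneous sequence, by repeated use of the pigeonhole principle. Hence each $F\in X^{**}$ has countable support.

*Step 2: a smooth dual norm.* Let $\Sigma$ be the tree of finite sequences in $\mathbb N$, and give $s=(n_1,\dots,n_k)$ the weight $w_s=4^{-(n_1+\dots+n_k)}$. The weights of the proper extensions of $s$ sum to $w_s/2$.

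A *plan* is a map $\pi:\Sigma\to\Gamma\cup\{\infty\}$ with the following property: whenever $s^\frown n\preceq t$ and $\pi(s),\pi(t)\in\Gamma$, we have $\pi(s)\ne\pi(t)$ and $c(\pi(s),\pi(t))=n$. With $\Gamma\cup\{\infty\}$ the one-point compactification, the plans form a compact set. For $F\in\ell_\infty(\Gamma)$ put $F(\infty)=0$ and
$$N(F):=\sup_\pi\Big(\sum_{s\in\Sigma}w_sF(\pi(s))^2\Big)^{1/2}.$$

*Claim.* If $F\in X^{**}$ and $\pi$ attains this supremum, then the range of $\pi$ contains $\operatorname{supp}F$.

Suppose $F(\gamma)\neq0$ and $\gamma$ is not in the range of $\pi$. Starting from $s_0=\emptyset$, we show inductively that $\alpha_k:=\pi(s_k)$ lies in $\Gamma$ and satisfies $F(\alpha_k)^2\ge F(\gamma)^2/2$, and we then set $s_{k+1}=s_k{}^\frown c(\alpha_k,\gamma)$. Given $s_k$, let
$$R=\{\beta\in\Gamma:\ \beta\ne\alpha_i\text{ and }c(\alpha_i,\beta)=c(\alpha_i,\gamma)\text{ for all }i<k\},$$
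and let $m=\sup_RF^2$. Then $m\ge F(\gamma)^2$, and $\pi(t)\in R\cup\{\infty\}$ for all $t\succeq s_k$.

For any $\beta\in R$, we obtain another plan by giving $s_k$ the value $\beta$ and all its proper extensions the value $\infty$. Optimality of $\pi$ therefore gives
$$\sum_{t\succeq s_k}w_tF(\pi(t))^2\ge w_{s_k}m.$$
The proper extensions contribute at most $w_{s_k}m/2$, so $F(\pi(s_k))^2\ge m/2$, as required. The sequence $(\alpha_k)$ is end-homogeneous, contrary to (3.3). This proves the claim.

Now let $L\subset\ell_1(\Gamma)$ consist of the vectors $\sum_s\sqrt{w_s}\,\theta_se_{\pi(s)}$, where $\pi$ is a plan, $\theta\in B_{\ell_2(\Sigma)}$ and $e_\infty=0$. These series converge uniformly in norm, so $L$ is a weak\* continuous image of a compact set. Let $K$ be its weak\* closed convex hull. Clearly $N(F)=\sup_LF$. Each $F\in X^{**}$ has countable support, so (1.1) applies to it, with predual $c_0(\Gamma)$. In particular $N(F)=\sup_KF$.

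Give $X$ the equivalent norm $|x|=\|x\|+N(x)$. Its dual ball is $B_{X^*}+J^*K$, so $|F|=\|F\|+N(F)$ on $X^{**}$. Suppose $y\in X^*$ and $F,G\in X^{**}$ satisfy
$$|y|=|F|=|G|=F(y)=G(y)=1.$$
Write $y=y_0+J^*z$ with $y_0\in B_{X^*}$ and $z\in K$. Then $F(z)=N(F)>0$ and $G(z)=N(G)>0$. By (1.1), $F$ and $G$ attain their suprema over $L$ at a common point, given by some $\pi$ and $\theta$.

By the equality case of the Cauchy–Schwarz inequality, $\pi$ is optimal for both $F$ and $G$, and
$$\frac{\sqrt{w_s}\,F(\pi(s))}{N(F)}=\theta_s=\frac{\sqrt{w_s}\,G(\pi(s))}{N(G)}\qquad(s\in\Sigma).$$
The claim gives $F/N(F)=G/N(G)$, and hence $F=G$. So the dual norm $|\cdot|$ is smooth.

Since $B_{\ell_2(\Gamma)}\subset B_X$, the formula
$$y\mapsto\Big(|y|^2+\sum_\alpha\langle y,e_\alpha\rangle^2\Big)^{1/2}$$
defines an equivalent dual norm. It is smooth and strictly convex, and therefore so is its predual norm.

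*Step 3: there is no strictly convex dual norm on $X^{**}$.* Any equivalent dual norm on $X^{**}$ has the form $\|F\|_0=\sup_{z\in S}F(z)$, where $S$ is a set of finite rational combinations of the $e_\alpha^*$.

A *pattern* is a triple $\tau=(r,q,I)$, where $r$ is a finite rational combination of the $e_\alpha^*$, $q\in(\mathbb Q\setminus\{0\})^k$ for some $k\ge1$, and $I\subset\{1,\dots,k\}$. Let $\mathcal B(\tau)$ consist of the sets $b=\{\beta_1<\dots<\beta_k\}$ lying above $\operatorname{supp}r$ such that
$$r+\sum_{i\le k}q_ie^*_{\beta_i}\in S\qquad\text{and}\qquad\{\beta_i:i\in I\}\in\mathcal A.$$
Call $\tau$ *large* if the minima of these sets are unbounded in $\omega_1$. If $\tau$ is not large, choose $h(\tau)<\omega_1$ greater than all these minima. If $\tau$ is large, choose $h(\tau)<\omega_1$ with the following property.

$(\ast)$ For every nonempty finite $a\subset[h(\tau),\omega_1)$ and every $n$, some $b\in\mathcal B(\tau)$ lies above $a$ and satisfies $c>n$ on $a\times b$.

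Such a choice is possible. Otherwise, for some fixed $n$, there would be finite sets $a_1<a_2<\cdots$ for none of which a suitable $b$ exists. Take $b\in\mathcal B(\tau)$ above all of them. At most $n|b|$ ordinals $\alpha<\min b$ satisfy $c(\alpha,\beta)\le n$ for some $\beta\in b$. So $b$ is suitable for all but finitely many $a_j$, a contradiction.

Only countably many patterns have $r$ supported in a given countable set. Closing off in $\omega$ steps, we find $\delta<\omega_1$ such that $h(\tau)\le\delta$ whenever $\operatorname{supp}r\subset\delta$. List the large patterns with $\operatorname{supp}r\subset\delta$ as $\tau_1,\tau_2,\dots$.

Put $b_0=\{\delta\}$. Using $(\ast)$, choose successively $b_j\in\mathcal B(\tau_j)$ above $a=b_0\cup\dots\cup b_{j-1}$, with $c>|a|+|b_j|$ on $a\times b_j$. Let $z_j\in S$ be the functional corresponding to $\tau_j$ and $b_j$.

If $\tau_j=(r,q,I)$ and $b_j=\{\beta_1<\dots<\beta_k\}$, set $F(\beta_i)=\operatorname{sign}q_i$ for $i\in I$. Having done this for all $j\ge1$, set $F=0$ elsewhere. By (3.2), $A:=\{\delta\}\cup\operatorname{supp}F$ belongs to $\mathcal A$. Thus $F$ and $F\pm e_\delta$ belong to $X^{**}$.

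Let $z\in S$. If $\operatorname{supp}z\subset\delta$, then $(F\pm e_\delta)(z)=0$. Otherwise write $z=r+\sum_{i\le k}q_ie^*_{\beta_i}$ with $\operatorname{supp}r\subset\delta$, nonzero $q_i$, and $\delta\le\beta_1<\dots<\beta_k$. Put $I=\{i:\beta_i\in A\}$ and $\tau=(r,q,I)$. Then $\{\beta_1,\dots,\beta_k\}\in\mathcal B(\tau)$ and $\beta_1\ge h(\tau)$. So $\tau$ is large, say $\tau=\tau_j$, and
$$(F\pm e_\delta)(z)\le\sum_{i\in I}|q_i|=F(z_j)\le\|F\|_0.$$
Hence $\|F\pm e_\delta\|_0\le\|F\|_0$, and $\|\cdot\|_0$ is not strictly convex. $\square$

## 4 Concluding comments

For a separable space $X$, we can now say how many of the successive functions $f,f^*,f^{**},\dots$ can be made Legendre. One always can. Two can exactly when $X$ satisfies Theorem 2.3(f). Three can exactly when $X^*$ is separable and satisfies that condition. Four can exactly when $X$ is reflexive, and then all can. The four possibilities are realized by $\ell_1$, $c_0$, the James space and $\ell_2$. In the Fréchet setting of [2], by contrast, reflexivity is forced already at the second step.

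We have no characterization of the nonseparable spaces that carry Legendre pairs. Theorem 3.2 shows that strict convexity of the bidual cannot provide one, even in density $\aleph_1$.
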